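# Boundary probing with one point sensor for semilinear parabolic systems over general multidimensional domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhou, Han and Peng estimate the state of $\partial_t z=\Delta z+f(z)$, where $f$ is $L$-Lipschitz, from a net of hypersurfaces with at least order $L^{d/2}$ cells. We show that the net can be replaced by one arbitrary interior point, provided that the input on an open part of the boundary may be used for probing. This holds in every dimension and for every globally Lipschitz $f$ that is not linear. It fails in general for linear $f$.

We then determine the cost of this reduction under measurement noise of size $\delta$. Suppose that $f\in C^1$ and that its first nonlinear term at the origin has order $p$. If the sensors lie in the nodal set of an unstable eigenfunction, no controller achieves a worst-case asymptotic error below $c\,\delta^{1/p}$ in the supremum norm. One point sensor attains this order for bounded sets of initial states and small $\delta$, if $p\ge3$, or if $p=2$ and $f'(0)$ avoids a countable set. The designs are existence results, and the probing inputs may be large.

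## 1. Introduction

### 1.1. Background

Observers for nonlinear parabolic equations usually trade the strength of the nonlinearity against the amount of sensing. The one-dimensional output feedback of Lhachemi and Prieur [13] uses a scalar measurement and is shown to be feasible for a small sector bound. Results on determining nodes [9] and on continuous data assimilation [4] allow strong nonlinearities but require sufficiently fine measurements. For the one-dimensional Ginzburg–Landau equation, two nearby nodes are determining [10]. For linear equations in dimensions two and three, Lhachemi, Munteanu and Prieur [12] design boundary output feedback by spectral reduction.

The closest work is that of Liu, Zhou, Han and Peng [15]. They treat an arbitrary Lipschitz constant $L$ on a general domain by measuring the state on all interfaces of a partition. By the Berezin–Li–Yau inequality, their observer converges when every cell has volume below $c_dL^{-d/2}$. They also ask how few sensor lines are needed.

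Their numerical example suggests the question studied here. It uses one line, which is the nodal line of an unstable mode. The linearization is therefore undetectable, and with zero input no observer can converge for all initial states (Section 4). The plant, however, is nonlinear and has a boundary input. We ask whether these two features can replace the missing sensors, and at what cost.

Several ideas come from earlier work. For finite-dimensional systems, inputs that reveal the state were studied by Sussmann [17], and Coron [3] alternated observation and control phases to stabilize systems that are not uniformly observable; see also [1, 2]. Averaging a nonlinearity by a fast signal is the dither technique [18]. In inverse problems, nonlinear interactions are a known source of information [11], and Salo and Tzou [16] use them to recover an elliptic coefficient from measurements at one point with infinitely many inputs. Our unknown is instead a state of arbitrary size, which has to be found from a single run.

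### 1.2. Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a smooth bounded connected domain, and let $\Gamma_1\subset\partial\Omega$ be nonempty and relatively open. Consider

$$
\begin{cases}
\partial_t z=\Delta z+f(z), & x\in\Omega,\ t>0,\\
z=U \text{ on }\Gamma_1,\qquad z=0\text{ on }\partial\Omega\setminus\Gamma_1,\\
z(\cdot,0)=z^0\in L^2(\Omega).
\end{cases}\tag{1.1}
$$

The function $f$ is known and $L$-Lipschitz, and $f(0)=0$. An *input* $U$ is a measurable function that is bounded on bounded time intervals. For a sensor set $\Sigma\subset\Omega$, the measurement is

$$
h(x,t)=z(x,t)+n(x,t),\qquad |n(x,t)|\le\delta,\qquad x\in\Sigma,\ t>0. \tag{1.2}
$$

Our designs use $\Sigma=\{x_0\}$, where $x_0\in\Omega$ is arbitrary.

A *controller* is any causal map $h\mapsto U$ for which the closed loop has a unique solution on every bounded time interval, for every initial state and noise. It may depend on $f$, on $\delta$, and on a bound $R$ for $\|z^0\|$. The best achievable asymptotic error is

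$$
\mathcal E_\Sigma(\delta,R)=\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ \sup_{\|z^0\|\le R,\ |n|\le\delta}\|z(t)\|_\infty .
$$

In Section 3 we also assume that, for some integer $p\ge2$,

$$
f\in C^1(\mathbb R),\qquad f'(s)=\alpha+as^{p-1}+o(|s|^{p-1})\ \text{ as }s\to0,\qquad a\neq0. \tag{H}
$$

Every real-analytic $f$ that is not linear satisfies (H) for some $p$.

### 1.3. Novelties and contributions

1. **One point suffices.** For every Lipschitz $f$ that is not linear, there are an input and an observer that estimate every solution from exact measurements at $x_0$, at any prescribed rate (Theorems 5 and 6). There is no condition on $L$, $d$, $x_0$ or the multiplicities of the eigenvalues.

2. **Semiglobal stabilization.** Assume (H), and if $p=2$ exclude a countable set of values of $\alpha$. For $\|z^0\|\le R$ and small $\delta$, one point sensor gives $\|z(t)\|_\infty\le C(e^{-\gamma t}+\delta^{1/p})$ for $t\ge2$, with any prescribed $\gamma$ (Theorem 9).

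3. **A matching lower bound.** Assume (H). If an eigenfunction with eigenvalue below $\alpha$ vanishes on $\Sigma$, no controller improves on the order $\delta^{1/p}$ (Theorem 10).

The observer of [15] is explicit and works for every input. Ours needs a designed input, and Section 4 shows that this cannot be avoided in general.

### 1.4. Organization

Section 2 constructs the probing input and the observer. Section 3 gives the controller and the lower bound. Section 4 treats the nonlinearity simulated in [15], and Section 5 lists the remaining questions.

### 1.5. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm. The space $X$ consists of the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.

Eigenvalues and eigenfunctions are those of the Dirichlet operator $-\Delta$. The orthogonal projection onto the eigenspace of $\lambda$ is $\Pi_\lambda$. The first eigenvalue $\lambda_1$ is simple, with eigenfunction $\phi_1>0$.

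## 2. State Estimation

### 2.1. Preliminaries

Solutions of (1.1) are mild solutions. They are continuous in $\Omega\times(0,\infty)$ and bounded at positive times. For bounded $z^0$, the maximum principle gives

$$
\|z(t)\|_\infty\le e^{Lt}\big(\|z^0\|_\infty+\|U\|_{L^\infty(\Gamma_1\times(0,t))}\big). \tag{2.1}
$$

The difference $e$ of two solutions with the same input solves a Dirichlet heat equation with a potential bounded by $L$. Hence $|e(t)|\le e^{Lt}e^{t\Delta}|e(0)|$, and in particular

$$
\|e(t)\|\le e^{Lt}\|e(0)\|,\qquad \|e(t)\|_\infty\le e^{Lt}\min\{\|e(0)\|_\infty,\ t^{-d/4}\|e(0)\|\}. \tag{2.2}
$$

We use the following known results.

**Proposition 1.**

1. *Approximate controllability* [5]. In any positive time, any bounded state of (1.1) can be steered by a bounded input into any nonempty open subset of $L^2(\Omega)$.
2. *Null controllability* [6, 7]. If $f\in C^1$, there is $C_0$ such that every bounded state $z^0$ can be steered to $0$ at time $1$ by an input with $\|U\|_\infty\le C_0\|z^0\|_\infty$.
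3. *Backward uniqueness* [14]. An $L^2$ solution of a Dirichlet heat equation with a bounded potential that vanishes at some time vanishes at all earlier times.

The boundary forms of (1) and (2) follow from the forms with bounded distributed controls. One enlarges $\Omega$ across $\Gamma_1$, places the control in the added part, and takes the trace of the solution.

**Lemma 2.** *If $v\in L^2(\Omega)$ and $(e^{t\Delta}v)(x_0)=0$ on an open interval of positive times, then $(\Pi_\lambda v)(x_0)=0$ for every eigenvalue $\lambda$. In particular, $\langle v,\phi_1\rangle=0$.*

*Proof.* The series $\sum_\lambda e^{-\lambda t}(\Pi_\lambda v)(x_0)$ converges absolutely and is analytic for $t>0$, so it vanishes for all $t>0$. Letting $t\to\infty$ shows successively that each coefficient is zero. Finally, $\phi_1(x_0)>0$. ∎

### 2.2. Design of the probing input

Let $w$ be a reference solution driven by the same input as $z$. The deviation $e=z-w$ satisfies

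$$
\partial_te=\Delta e+D_{w(x,t)}(e),\qquad e|_{\partial\Omega}=0,\qquad\text{where } D_c(r):=f(c+r)-f(c).
$$

We treat $w$ as a distributed control for this equation. A rapidly varying $w$ makes the equation nearly linear, and the sensor then reads the first Fourier coefficient of $e$. Short interruptions transfer local information about $e$ into that coefficient.

Fix $T>0$, a bounded initial state for $w$, and a compact set $\mathcal K\subset X$. Put $Q=\Omega\times(0,T)$. Let $\mathcal L$ be the set of functions $H(x,t,r)$ that are measurable in $(x,t)\in Q$, are $L$-Lipschitz in $r$, and vanish at $r=0$.

We write $H_j\to H$ if $H_j(\cdot,\cdot,r)\to H(\cdot,\cdot,r)$ weakly-$*$ in $L^\infty(Q)$ for every $r$. It is enough to test rational $r$, so this convergence is metrizable. Let $e[H,e^0]$ be the Dirichlet solution of

$$
\partial_te=\Delta e+H(x,t,e),\qquad e(0)=e^0 .
$$

Since $|f(j)/j|\le L$, we can fix a limit point $\beta$ of $f(j)/j$ as $j\to\infty$. Call $H$ *simple* if $Q$ splits into finitely many sets $A\times J$, with $A$ measurable and $J$ an interval, on each of which $H$ equals either $\beta r$ or $D_c(r)$ for a constant $c$.

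**Lemma 3.**

1. *The functions $e[H,e^0]$ with $H\in\mathcal L$ and $e^0\in\mathcal K$ are uniformly bounded and equicontinuous on $\overline Q$. If $H_j\to H$ and $e_j^0\to e^0$ in $\mathcal K$, then $e[H_j,e_j^0]\to e[H,e^0]$ uniformly.*
2. *For every simple $H$, there are inputs whose reference solutions $w_j$ satisfy $D_{w_j}\to H$.*

*Proof.* (1) The solutions are uniformly bounded by comparison, so their source terms are uniformly bounded too. The Duhamel terms are therefore uniformly Hölder continuous on $\overline Q$. The free terms $e^{t\Delta}e^0$ are equicontinuous because $\mathcal K$ is compact.

Let $e$ be the uniform limit of a subsequence of $e_j=e[H_j,e^0_j]$. Approximate $e$ uniformly by measurable functions with finitely many values. The common Lipschitz bound then gives $H_j(\cdot,\cdot,e_j)\to H(\cdot,\cdot,e)$ weakly-$*$. The heat kernel is integrable, so we may pass to the limit in Duhamel's formula. By uniqueness, $e=e[H,e^0]$.

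(2) Let $\mathcal H\subset\mathcal L$ be the closure of the set of all $D_w$, where $w$ ranges over the reference solutions.

Fix $c\in L^2(\Omega)$, a time interval $J$, and $\sigma\in(0,1)$. By continuity and (2.2), there is $\tau>0$ such that a solution with zero input that starts within $\sigma$ of $c$ stays within $3\sigma$ of $c$ for time $\tau$. Divide $J$ into pieces of length at most $\tau$. In the first fraction $\sigma$ of each piece, steer $w$ to within $\sigma$ of $c$ by Proposition 1(1). In the rest of the piece, use zero input. Then $\|w(t)-c\|\le3\sigma$ outside a set of times of measure $\sigma|J|$.

It follows that every step function $c(x,t)$, constant on finitely many sets $A\times J$, is a limit in measure of reference solutions. Hence $D_{c(x,t)}\in\mathcal H$.

On each set $A\times J$, let $c$ switch periodically in time among finitely many constants, and let the period tend to zero. This shows that $\mathcal H$ contains every $H$ that equals a convex combination of the functions $D_c$ on each piece. Finally,

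$$
\frac1j\int_0^jD_c(r)\,dc=\frac1j\Big(\int_j^{j+r}f-\int_0^rf\Big)=\frac{f(j)}j\,r+O\Big(\frac{Lr^2}{j}\Big).
$$

Thus $\beta r$ is a pointwise limit of such convex combinations. Since $\mathcal H$ is closed, it contains every simple $H$. ∎

**Lemma 4.** *Suppose that $f$ is not linear, and let $\eta>0$. There is a simple $H$ such that, whenever $e_1^0,e_2^0\in\mathcal K$ and $\|e_1^0-e_2^0\|\ge\eta$, the functions $e[H,e_1^0](x_0,\cdot)$ and $e[H,e_2^0](x_0,\cdot)$ are different.*

*Proof.* Put $g(r)=f(r)-\beta r$. For a ball $A\subset\Omega$ and $c\in\mathbb R$, define

$$
I_{A,c}(v_1,v_2)=\int_A\phi_1\,\big[g(c+v_1)-g(c+v_2)\big]\,dx,\qquad v_1,v_2\in X .
$$

Suppose that $v_1\ne v_2$ and that all these integrals vanish. Then $g(c+v_1(x))=g(c+v_2(x))$ for all $c$ and $x$, so every value of $v_1-v_2$ is a period of $g$. These values fill a nondegenerate interval, because $v_1-v_2$ is continuous, is not identically zero, and vanishes on $\partial\Omega$. Hence $g$ is constant and $f$ is linear, a contradiction.

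The pairs in the statement form a compact set. Therefore there are $(A_k,c_k)$, $1\le k\le N$, and $\sigma>0$ such that every such pair satisfies

$$
\max_k|I_{A_k,c_k}(e_1^0,e_2^0)|\ge\sigma. \tag{2.3}
$$

For $0<\tau<T/(2N+1)$, put $J_k=((2k-1)\tau,2k\tau)$. Let $H=D_{c_k}$ on $A_k\times J_k$, and let $H=\beta r$ elsewhere. Write $e_i=e[H,e_i^0]$ and $\epsilon=e_1-e_2$, and suppose that $\epsilon(x_0,\cdot)\equiv0$.

On the time intervals adjacent to $J_k$ we have $\partial_t\epsilon=\Delta\epsilon+\beta\epsilon$. By Lemma 2, $\langle\epsilon,\phi_1\rangle=0$ on these intervals, and hence at both ends of $J_k$. On $J_k$ itself,

$$
\frac{d}{dt}\langle\epsilon,\phi_1\rangle=(\beta-\lambda_1)\langle\epsilon,\phi_1\rangle+I_{A_k,c_k}(e_1(t),e_2(t)).
$$

Consequently,

$$
\frac1\tau\int_{J_k}e^{(\lambda_1-\beta)t}\,I_{A_k,c_k}(e_1(t),e_2(t))\,dt=0,\qquad 1\le k\le N.
$$

By the equicontinuity in Lemma 3(1), the left side tends to $I_{A_k,c_k}(e_1^0,e_2^0)$ as $\tau\to0$, uniformly over the pairs. For one sufficiently small $\tau$, this contradicts (2.3) for every pair. ∎

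We can now prove the basic estimate.

**Theorem 5.** *Suppose that $f$ is not linear. Let $x_0\in\Omega$, $w^0\in L^2(\Omega)$ and $T,R,\eta>0$. There are a bounded input $U$ on $(0,T)$ and $\delta_1>0$ with the following property. If $z_1,z_2$ solve (1.1) with input $U$ and $\|z_i(0)-w^0\|\le R$, then*

$$
\sup_{0<t\le T}|z_1(x_0,t)-z_2(x_0,t)|\le\delta_1\quad\Longrightarrow\quad\|z_1(T)-z_2(T)\|\le\eta .
$$

*Proof.* Let $w$ start from $w^0$, and use zero input on $(0,T/2)$. By (2.2) and parabolic smoothing, all deviations $z_i(T/2)-w(T/2)$ lie in one compact set $\mathcal K\subset X$.

On $(T/2,T)$, take $H$ from Lemma 4 with $\eta e^{-LT}$ in place of $\eta$. Let $U_j$ be the corresponding inputs from Lemma 3(2).

Suppose that, for every $j$, the assertion fails for $U_j$ and $\delta_1=1/j$. By (2.2), we obtain pairs in $\mathcal K$ at distance at least $\eta e^{-LT}$ whose solutions $e[D_{w_j},\cdot\,]$ differ by at most $1/j$ at $x_0$. Pass to a convergent subsequence of these pairs. By Lemma 3(1), the limiting pair has identical outputs under $H$. This contradicts Lemma 4. ∎

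### 2.3. Observer design

**Theorem 6.** *Suppose that $f$ is not linear. Let $x_0\in\Omega$, and let $\varrho:[0,\infty)\to(0,\infty)$ be continuous. There are an input $U$, independent of $z^0$, and an estimate $\hat z(t)$ determined by $z(x_0,\cdot)|_{(0,t]}$, such that for every $z^0\in L^2(\Omega)$*

$$
\|z(t)-\hat z(t)\|\le\varrho(t)\qquad\text{for all }t\ge\|z^0\|+1 .
$$

*Proof.* Let $w(0)=0$. For $k=0,1,\dots$, define $U$ on $(k,k+1)$ by Theorem 5, with centre $w(k)$ and

$$
R_k=(k+1)e^{Lk},\qquad \eta_k=e^{-L}\min_{[k+1,k+2]}\varrho .
$$

At time $k+1$, select a solution that starts at time $k$ within $R_k$ of $w(k)$ and reproduces the measurement on $(k,k+1]$. Let $\hat z$ be its continuation on $[k+1,k+2)$. If there is no such solution, or if $t<1$, set $\hat z=0$.

When $k+1\ge\|z^0\|$, the true solution is a candidate by (2.2). The error on $[k+1,k+2)$ is then at most $e^L\eta_k$. ∎

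**Remark 1.** Nonlinearity is essential. If $f(z)=\alpha z$ and an eigenfunction $\phi$ with eigenvalue $\lambda$ vanishes at $x_0$, then $z$ and $z+ce^{(\alpha-\lambda)t}\phi$ give the same measurement for every input and every constant $c$. Theorems 5 and 6 then fail. On a domain with a multiple eigenvalue, this happens at every $x_0$.

**Remark 2.** Theorem 5 gives practical stabilization for every Lipschitz $f$ that is not linear. Probe on $(0,T/2)$, select a consistent state, and steer it close to zero on $(T/2,T)$ by Proposition 1(1). For sufficiently small noise, this brings any given ball of initial states into any given neighbourhood of zero at time $T$.

## 3. Controller Design

The probes of Section 2 may be large, so they cannot be repeated if the state is to remain small. Section 3.1 constructs a probe that works at small amplitude. Section 3.2 uses it in a controller, and Section 3.3 proves the lower bound. Throughout, (H) holds, and

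$$
m=p-1,\qquad S(t)=e^{t(\Delta+\alpha)} .
$$

### 3.1. Preliminaries

For $\vartheta>0$, let $G_\vartheta>0$ be the Dirichlet Green function of $\vartheta-\Delta$ with pole $x_0$. For $b\in C_c^\infty(\Gamma_1)$ and $\operatorname{Re}\zeta\ge0$, let $\psi_\zeta=\psi_{\zeta,b}$ solve

$$
\Delta\psi_\zeta=\zeta\psi_\zeta\ \text{ in }\Omega,\qquad\psi_\zeta=b\ \text{ on }\partial\Omega .
$$

**Lemma 7.** *For every eigenfunction $\phi^0$ there are a neighbourhood $\mathcal O$ of $\phi^0$ in its eigenspace and a nonnegative $b\in C_c^\infty(\Gamma_1)$ with the following property. For fixed $\vartheta>0$, $c\ge0$, and integers $k\ge0$ and $l\ge1$,*

$$
\int_\Omega G_\vartheta\,\phi\,\psi_c^{\,k}\,|\psi_\zeta|^l\,dx\ne0
$$

*for all $\phi\in\mathcal O$ and all $\zeta$ with $\operatorname{Re}\zeta\ge0$ and $|\zeta|$ sufficiently large.*

*Proof.* There is $y\in\Gamma_1$ with $\partial_{\mathbf n}\phi^0(y)\ne0$. Otherwise the extension of $\phi^0$ by zero across $\Gamma_1$ would solve the Helmholtz equation, and it would vanish by analyticity.

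After a change of sign, we can choose $r>0$ and a bounded neighbourhood $\mathcal O$ such that $\phi\ge c_1\operatorname{dist}(\cdot,\partial\Omega)$ on $\Omega\cap B(y,2r)$ for all $\phi\in\mathcal O$, with $c_1>0$. Take $b$ supported in $B(y,r)$, with $0\le b\le1$ and $b(y)=1$.

The function $|\psi_\zeta|^2$ is subharmonic, so $|\psi_\zeta|\le1$. Elliptic regularity then gives $\|\nabla\psi_\zeta\|_\infty\le C(1+|\zeta|)$. For large $|\zeta|$, both $|\psi_\zeta|$ and $\psi_c$ are therefore at least $1/2$ on $\Omega\cap B(y,c_2/|\zeta|)$. Also $\psi_c\ge0$, and Hopf's lemma gives $G_\vartheta\ge c_3\operatorname{dist}(\cdot,\partial\Omega)$. Thus the integral over $\Omega\cap B(y,2r)$ is at least $c_4|\zeta|^{-d-2}$.

For the remaining part, let $\chi$ be a smooth real function that vanishes on $B(y,r)$. Testing the equation with $\chi^2\overline{\psi_\zeta}$ gives

$$
|\zeta|\,\|\chi\psi_\zeta\|^2+\|\chi\nabla\psi_\zeta\|^2\le2\sqrt2\,\|\chi\nabla\psi_\zeta\|\,\|\psi_\zeta\nabla\chi\| .
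$$

Hence $|\zeta|\,\|\chi\psi_\zeta\|^2\le2\|\psi_\zeta\nabla\chi\|^2$. Iterating with nested cutoffs, we find that $\|\psi_\zeta\|_{L^2(\Omega\setminus B(y,2r))}$ decays faster than every power of $|\zeta|$. Since $|\psi_\zeta|\le1$ and $G_\vartheta\in L^s(\Omega)$ for some $s>1$, the same is true of the integral over $\Omega\setminus B(y,2r)$. ∎

The case $p=2$ requires an exceptional set. Fix an eigenvalue $\lambda$ and an integer $j\ge1$. Cover the unit sphere of the eigenspace by finitely many neighbourhoods from Lemma 7, with profiles $b_i$. For real $\mu<j$, consider the linear map

$$
\phi\longmapsto\Big(\int_\Omega G_j\,\phi\,\psi_{j-\mu,\,b_i}\,dx\Big)_i \tag{3.1}
$$

on the eigenspace. It depends analytically on $\mu$. Since $\psi_{j-\mu,b_i}\ge0$, Lemma 7 shows that it is injective for very negative $\mu$. It therefore fails to be injective for at most countably many $\mu<j$.

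Let $\mathcal N$ be the set of all numbers $\lambda+\mu$ obtained from these failures, over all $\lambda$ and $j$. This set is at most countable and is independent of $f$.

For an input $V$, let $W_V$ solve $\partial_tW=\Delta W+\alpha W$ with boundary input $V$ and zero initial state. Define

$$
Y(u;V,t)=\Big[\int_0^tS(t-s)\big(W_V(s)^m\,S(s)u\big)\,ds\Big](x_0).
$$

**Lemma 8.** *Assume that $p\ge3$, or that $p=2$ and $\alpha\notin\mathcal N$. Let $F$ be spanned by finitely many eigenfunctions. There are $T_1>0$ and a bounded input $V$ on $(0,T_1)$ such that $u\mapsto Y(u;V,\cdot)|_{(0,T_1]}$ is injective on $F$.*

*Proof.* We first show that

$$
F_0=\{u\in F:\ Y(u;V,t)=0\text{ for all }V\text{ and }t\}
$$

is trivial. Delaying $V$ by a time $\tau$ shows that $S(\tau)F_0\subset F_0$. If $F_0\ne\{0\}$, it therefore contains an eigenfunction $\phi$, with eigenvalue $\lambda$, say. By polarization,

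$$
\Big[\int_0^tS(t-s)\big(e^{(\alpha-\lambda)s}\phi\,W_{V_1}(s)\cdots W_{V_m}(s)\big)\,ds\Big](x_0)=0
$$

for all complex inputs $V_1,\dots,V_m$.

Take $V_i=e^{(\zeta_i+\alpha)t}b$ with $\operatorname{Re}\zeta_i\ge0$. Then

$$
e^{-(\zeta_i+\alpha)t}W_{V_i}(t)=\psi_{\zeta_i}-e^{-\zeta_it}e^{t\Delta}\psi_{\zeta_i}\longrightarrow\psi_{\zeta_i}
$$

uniformly as $t\to\infty$. Suppose that $\vartheta=m\alpha-\lambda+\sum_i\zeta_i$ is real and positive. Dividing the previous identity by $e^{(\vartheta+\alpha)t}$ and using dominated convergence, we obtain

$$
\int_\Omega G_\vartheta\,\phi\,\psi_{\zeta_1}\cdots\psi_{\zeta_m}\,dx=0. \tag{3.2}
$$

If $m\ge2$, choose $\zeta_1=c+i\omega$, $\zeta_2=c-i\omega$ and $\zeta_3=\dots=\zeta_m=c$, with $c$ large and fixed. Then $\vartheta$ does not depend on $\omega$, and the product in (3.2) equals $\psi_c^{m-2}|\psi_{c+i\omega}|^2$. This contradicts Lemma 7 as $\omega\to\infty$.

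If $m=1$, take a positive integer $j>\alpha-\lambda$ and put $\zeta_1=j-(\alpha-\lambda)$. Then (3.2) says that (3.1) is not injective at $\mu=\alpha-\lambda$. This contradicts $\alpha\notin\mathcal N$. Hence $F_0=\{0\}$ in both cases.

Now suppose that $V$ has been defined on $(0,t_1)$, where $t_1\ge0$, and that some nonzero $u\in F$ gives zero output up to time $t_1$. Since $S(t_1)u\notin F_0$, there are $V'$ and $t'$ with $Y(S(t_1)u;V',t')\ne0$. Continue $V$ by $\sigma V'(\cdot-t_1)$. The output of $u$ at time $t_1+t'$ is a polynomial in $\sigma$ whose coefficient of $\sigma^m$ is this nonzero number. A suitable $\sigma$ thus lowers the dimension of the kernel. Finitely many repetitions complete the proof. ∎

### 3.2. Output feedback control

**Theorem 9.** *Assume (H), with $p\ge3$, or with $p=2$ and $\alpha\notin\mathcal N$. Let $\Sigma=\{x_0\}$ and $\gamma>0$. There is $C>0$ with the following property. For every $R>0$ there is $\delta_0>0$ such that, for each $\delta\in[0,\delta_0]$, some controller achieves*

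$$
\|z(t)\|_\infty\le C\big(e^{-\gamma t}+\delta^{1/p}\big),\qquad t\ge2,
$$

*for all $\|z^0\|\le R$ and all noises $|n|\le\delta$. On $[0,2]$, $\|z(t)\|$ is bounded by a constant that may depend on $R$ but not on $\delta$.*

*Proof.* Let $F$ be spanned by the eigenfunctions that vanish at $x_0$ and have eigenvalue at most $\Lambda=\alpha+p\gamma+1$. Let $P$ be the orthogonal projection onto $F$. It commutes with $S(t)$ and is bounded on $L^\infty(\Omega)$.

Take $V$ and $T_1$ from Lemma 8. For a waiting time $\Theta_0\ge1$, to be chosen later, put $\Theta=\Theta_0+T_1$. Let $W(t)=0$ for $t\le\Theta_0$ and $W(t)=W_V(t-\Theta_0)$ afterwards.

**Step 1: a linear cascade.** Consider

$$
\partial_tu=(\Delta+\alpha)u,\qquad\partial_tv=(\Delta+\alpha)v+(I-P)(aW^mu), \tag{3.3}
$$

with Dirichlet conditions, $u(0)\in F$, $v(0)\in L^\infty(\Omega)$ and $Pv(0)=0$. Write $\xi=(u,v)$ and $|\xi|=\|u\|_\infty+\|v\|_\infty$.

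By $L^2$ decay and smoothing, there is $K$ such that $\|S(t)v\|_\infty\le Ke^{-(p\gamma+1)t}\|v\|_\infty$ for $t\ge1$, whenever $\Pi_\lambda v=0$ for all $\lambda\le\Lambda$. Put $q=2Ke^{-(p\gamma+1)\Theta}$. We claim that, for some $C_*$ depending on $\Theta_0$,

$$
|\xi(\Theta)|\le q|\xi(0)|+C_*\sup_{0<t\le\Theta}|v(x_0,t)|. \tag{3.4}
$$

Otherwise there are solutions with $|\xi_j(0)|=1$ and $|\xi_j(\Theta)|>q$ whose outputs tend to zero. Take a weak-$*$ limit of their initial data. By smoothing, it gives a solution with

$$
|\xi(0)|\le1,\qquad|\xi(\Theta)|\ge q,\qquad v(x_0,\cdot)=0 .
$$

Lemma 2 on $(0,\Theta_0)$ shows that every $\Pi_\lambda v(0)$ vanishes at $x_0$. For $\lambda\le\Lambda$ this component lies in $F$, so it is zero because $Pv(0)=0$. Moreover, $(S(t)v(0))(x_0)=0$ for all $t>0$.

All elements of $F$ vanish at $x_0$. The output after time $\Theta_0$ therefore equals $aY(S(\Theta_0)u(0);V,t-\Theta_0)$, and Lemma 8 gives $u(0)=0$. Thus $|\xi(\Theta)|\le q/2$, a contradiction. This proves (3.4).

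**Step 2: one cycle.** For small $\theta,\rho\in(0,1)$, put $\kappa=\rho^m$ and

$$
|e|_\rho=\kappa\|Pe\|_\infty+\|(I-P)e\|_\infty,\qquad\mathcal B_\rho=\{e\in L^\infty(\Omega):|e|_\rho\le\theta\rho^p\}.
$$

Elements of $\mathcal B_\rho$ satisfy $\|e\|_\infty\le\theta\rho$. Suppose that $z(0)\in\mathcal B_\rho$. The controller acts as follows.

1. Apply zero input on $(0,\Theta_0)$ and the input $\rho V(t-\Theta_0)$ on $(\Theta_0,\Theta)$.
2. Select a solution $\hat z$ with this input such that $\hat z(0)\in\mathcal B_\rho$ and $|\hat z(x_0,t)-h(x_0,t)|\le\delta$ on $(0,\Theta]$. The true solution is a candidate.
3. On $(\Theta,\Theta+1)$, apply the null control for $\hat z(\Theta)$ from Proposition 1(2).

Here and below, the controller uses zero input if there is no candidate.

Put $e=z-\hat z$. Then $z(\Theta+1)=e(\Theta+1)$, and

$$
\partial_te=(\Delta+\alpha)e+\kappa Be,\qquad B=\kappa^{-1}\int_0^1\big(f'(\hat z+se)-\alpha\big)\,ds .
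$$

The variables $u=\kappa Pe$ and $v=(I-P)e$ satisfy $|(u,v)|=|e|_\rho$ and

$$
\begin{aligned}
\partial_tu&=(\Delta+\alpha)u+\kappa P\big(B(u+\kappa v)\big),\\
\partial_tv&=(\Delta+\alpha)v+(I-P)\big(B(u+\kappa v)\big).
\end{aligned}\tag{3.5}
$$

On $(0,\Theta]$ we also have $|v(x_0,t)|=|e(x_0,t)|\le2\delta$.

Fix $\Theta_0$ and let $\theta,\rho\to0$. By (2.1), (H) and Duhamel's formula, both $z/\rho$ and $\hat z/\rho$ tend to $W$ uniformly on $\Omega\times(0,\Theta)$. The convergence is uniform over initial states in $\mathcal B_\rho$. Hence $B\to aW^m$ uniformly.

By Gronwall's inequality, the solutions of (3.5) and (3.3) with the same initial value differ by $o(1)|e(0)|_\rho$ on $[0,\Theta]$. For all sufficiently small $\theta$ and $\rho$, (3.4) therefore gives

$$
|e(\Theta)|_\rho\le2q|e(0)|_\rho+2C_*\delta\le4q\theta\rho^p+2C_*\delta. \tag{3.6}
$$

For such $\theta$ and $\rho$, we may also assume that $\|z(\Theta)\|_\infty$ and $\|\hat z(\Theta)\|_\infty$ are at most $(\|W_V(T_1)\|_\infty+1)\rho$. By Proposition 1(2) and (2.1), both solutions are $O(\rho)$ on $[\Theta,\Theta+1]$, with a constant independent of $\Theta_0$. So $B$ is bounded there independently of $\Theta_0$, and (3.5) yields

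$$
|e(\Theta+1)|_\rho\le C_1|e(\Theta)|_\rho, \tag{3.7}
$$

where $C_1$ is independent of $\Theta_0$, $\theta$ and $\rho$.

**Step 3: iteration.** First choose $\Theta_0$ so large that $4C_1q\le\frac12e^{-p\gamma(\Theta+1)}$. Then fix $\theta$ and $\rho_0$ so that (3.6) and (3.7) hold for all $\rho\le\rho_0$. Define

$$
\rho_*=(4C_1C_*\delta/\theta)^{1/p},\qquad\rho_{k+1}=\max\{e^{-\gamma(\Theta+1)}\rho_k,\ \rho_*\},
$$

and assume that $\delta$ is so small that $\rho_*\le\rho_0$. If cycle $k$ starts in $\mathcal B_{\rho_k}$, its final state satisfies

$$
|z|_{\rho_{k+1}}\le|z|_{\rho_k}\le\tfrac12\theta e^{-p\gamma(\Theta+1)}\rho_k^p+\tfrac12\theta\rho_*^p\le\theta\rho_{k+1}^p .
$$

So the next cycle starts in $\mathcal B_{\rho_{k+1}}$. During cycle $k$, (2.1) gives

$$
\|z(t)\|_\infty\le C\rho_k\le C\big(\rho_0e^{-\gamma k(\Theta+1)}+\rho_*\big).
$$

None of these constants depends on $R$.

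**Step 4: the initial stage.** On $(0,1)$, apply the input of Theorem 5 with $w^0=0$, radius $R$ and accuracy $\eta$. Assume that $2\delta\le\delta_1$. Select a solution that starts in the ball of radius $R$ and agrees with the measurement to within $\delta$. Steer it to zero on $(1,2)$.

By (2.2), $\|z(2)\|_\infty\le e^L\eta$. For small $\eta$ this gives $z(2)\in\mathcal B_{\rho_0}$, and the cycles start at time $2$. The bound on $[0,2]$ follows from (2.1), (2.2) and Proposition 1(2). ∎

### 3.3. A lower bound for all controllers

**Theorem 10.** *Assume (H), with any $p\ge2$. Suppose that an eigenfunction $\phi$ with eigenvalue $\lambda<\alpha$ vanishes on $\Sigma$. There is $c>0$ such that*

$$
\mathcal E_\Sigma(\delta,R)\ge c\,\delta^{1/p}\qquad\text{for all }R>0\text{ and }0<\delta\le1 .
$$

*Proof.* Normalize $\|\phi\|_\infty=1$. Let $E$ be the span of the eigenfunctions with eigenvalues $\lambda'<\alpha$, and let $\Pi$ be the orthogonal projection onto $E$. Let $2\nu$ be the smallest of the corresponding numbers $\alpha-\lambda'$. In the operator norm of $L^\infty(\Omega)$,

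$$
\|S(t)(I-\Pi)\|\le K_1,\qquad\|S(-t)\Pi\|\le K_1e^{-2\nu t},\qquad t\ge0. \tag{3.8}
$$

Put $\rho=c\,\delta^{1/p}$, with $c$ to be chosen. Suppose that some controller has worst-case asymptotic error less than $\rho$. Then there is $t_0>0$ after which all admissible closed-loop solutions are bounded by $\rho$.

Let $z$ be the closed-loop solution with zero initial state and zero noise, and let $U$ be its input. We construct a second solution $z+e$ with the same input that violates this bound.

**Step 1: passing through the transient.** Let $\Phi:X\to X$ map $e(0)$ to $e(t_0)$. Since $f\in C^1$ and $z$ is bounded on $[0,t_0]$, the map $\Phi$ is $C^1$. Its derivative at zero is the evolution operator $M(t_0,0)$ of $\Delta+f'(z)$.

This operator has dense range in $X$. Indeed, for $0<t<t_0$, the set $M(t,0)X$ is dense in $L^2(\Omega)$, by backward uniqueness for the adjoint equation. The operator $M(t_0,t)$ maps $L^2(\Omega)$ continuously into $X$, and it tends strongly to the identity on $X$ as $t\uparrow t_0$.

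We can therefore choose a linear map $J:E\to X$ such that $\Phi'(0)J$ is arbitrarily close to the inclusion of $E$ in $X$. Apply the inverse function theorem to $\Pi\circ\Phi\circ J$. We obtain a ball $E_r\subset E$ centred at zero and a map $\Psi:E_r\to X\cap\ker\Pi$ such that:

- $\Psi(0)=0$, and $\Psi$ has Lipschitz constant at most $\rho^m$;
- for each $y\in E_r$, we have $y+\Psi(y)=\Phi(e^0)$ for some $e^0$ with $\|e^0\|\le R$ and $e^{Lt_0}\|e^0\|_\infty\le\delta$.

**Step 2: an undetected excursion.** We use the Lyapunov–Perron method [8]. Put

$$
N(t,e)=f(z(t)+e)-f(z(t))-\alpha e .
$$

By (H) and the boundedness of $f'$, we have $|f'(s)-\alpha|\le C|s|^m$ for all $s$. For $t\ge t_0$, the map $N(t,\cdot)$ thus has Lipschitz constant at most $C(5\rho)^m$ on $\{\|e\|_\infty\le4\rho\}$.

For $t_1>t_0$, equip $C([t_0,t_1];X)$ with the norm $\|e\|_*=\sup_te^{\nu(t_1-t)}\|e(t)\|_\infty$. Put

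$$
e_*(t)=3\rho\,e^{-(\alpha-\lambda)(t_1-t)}\phi,
$$

so that $\|e_*\|_*=3\rho$. On the ball $\|e\|_*\le4\rho$, define

$$
\begin{aligned}
(\mathcal Te)(t)={}&S(t-t_0)\Psi(\Pi e(t_0))+\int_{t_0}^tS(t-s)(I-\Pi)N(s,e(s))\,ds\\
&-\int_t^{t_1}S(t-s)\Pi N(s,e(s))\,ds .
\end{aligned}
$$

This is well defined for large $t_1$, because then $\Pi e(t_0)\in E_r$.

We have $\mathcal T0=0$. By (3.8), $\mathcal T$ has Lipschitz constant at most $K_2\rho^m$, where $K_2$ depends only on $\Omega$ and $f$. Choose $c$ with $K_2c^m\le1/8$ and $4K_2c^p\le1$. The contraction principle gives a solution of $e=e_*+\mathcal Te$ with

$$
\|e-e_*\|_*\le4K_2\rho^p\le\min\{\rho/2,\ \delta\}. \tag{3.9}
$$

This function solves $\partial_te=(\Delta+\alpha)e+N(t,e)$, and $(I-\Pi)e(t_0)=\Psi(\Pi e(t_0))$. By Step 1, it extends to $[0,t_1]$ so that $z+e$ solves (1.1) with input $U$ and an admissible initial state.

**Step 3: conclusion.** We have $|e|\le\delta$ on $\Sigma\times(0,t_1]$. Before $t_0$ this follows from (2.2). After $t_0$ it follows from (3.9) and $\phi|_\Sigma=0$.

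With the noise $n=-e|_\Sigma$, the solution $z+e$ produces the same measurement as $z$. It is therefore the closed-loop solution on $[0,t_1]$ for its initial state and this noise. However,

$$
\|z(t_1)+e(t_1)\|_\infty\ge3\rho-\rho/2-\rho>\rho,
$$

which is a contradiction. ∎

Theorems 9 and 10 together give the exact order.

**Corollary 11.** *Assume (H). Let $x_0\in\Sigma$, and suppose that $\Sigma$ lies in the nodal set of an eigenfunction with eigenvalue below $\alpha$. If $p=2$, assume also that $\alpha\notin\mathcal N$. There are $c,C>0$ such that, for every $R>0$ and all sufficiently small $\delta>0$,*

$$
c\,\delta^{1/p}\le\mathcal E_\Sigma(\delta,R)\le\mathcal E_{\{x_0\}}(\delta,R)\le C\,\delta^{1/p}.
$$

**Remark 3.** If some eigenvalue below $\alpha$ is multiple, every point of $\Omega$ lies in such a nodal set. No placement of a single point sensor then improves the exponent.

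## 4. Illustrative Example

Take the nonlinearity simulated in [15], namely $f(z)=50\sin z+50z$. Here $L=\alpha=100$ and $f'(s)=100-25s^2+O(s^4)$, so $p=3$.

### 4.1. The exact noise exponent on a disc

Let $\Omega$ be the disc of radius $1/2$, and let $\Gamma_1$ be any open arc. Condition (1.2) of [15] requires cells of area less than $2\pi/100$, and hence at least $13$ cells. By Theorems 6 and 9, one point anywhere in the disc suffices when probing is allowed.

The second eigenvalue is $4j_{1,1}^2\approx58.7<100$, where $j_{1,1}$ is the first positive zero of the Bessel function $J_1$. Every diameter is the nodal line of a corresponding eigenfunction. By Corollary 11, the optimal asymptotic error has order exactly $\delta^{1/3}$ for every sensor position. Measuring along a whole diameter does not improve this order.

### 4.2. Probing cannot be dispensed with

Let $\Sigma$ be a subset of a diameter of this disc. The same argument applies to the midline of the unit square, which is the sensor simulated in [15].

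Let $\phi$ be the first eigenfunction of one half of the domain, extended oddly to the other half. Its eigenvalue is $4j_{1,1}^2$ for the disc and $5\pi^2$ for the square. Both are below $100$. For small $\varepsilon>0$, the function $\varepsilon\phi$ is therefore a stationary subsolution on the half where it is positive.

With $U=0$, the solution starting from $\varepsilon\phi$ remains odd, because $f$ is odd. It stays above $\varepsilon\phi$ on the positive half, so it does not tend to zero. Its measurement is identically zero, as is that of the zero solution. This has two consequences.

- No observer converges for all initial states when $U=0$.
- No controller achieves $\|z(t)\|\le Ce^{-\gamma t}\|z^0\|$ for all small $z^0$. Such a bound at $z^0=0$ forces zero input in response to the zero measurement, and the bound then fails for $z^0=\varepsilon\phi$.

So Theorem 6 must in general choose its input, and the estimate in Theorem 9 cannot in general be made proportional to $\|z^0\|$.

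## 5. Conclusion

When boundary probing is allowed, the sensor net of [15] can be reduced to one arbitrary point for every Lipschitz reaction term that is not linear. Under the hypotheses of Corollary 11, the best achievable asymptotic error has order exactly $\delta^{1/p}$.

Three questions remain.

1. We do not know whether the exceptional set $\mathcal N$ is needed when $p=2$.
2. For nonlinear Lipschitz $f$ without (H), we obtain an observer and practical stabilization, but not convergence of the state to zero.
3. Our compactness arguments give no bounds on the size of the initial probe or on the noise threshold $\delta_0$. An implementation would need such bounds.
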